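\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\HH}{\mathscr H}
\newcommand{\Qad}{Q_{\mathrm{ad}}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\qmax}{q_{\max}}
\newcommand{\uhat}{\hat u}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\M}{\mathcal M}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\ex}{\mathcal E}
\newcommand{\RR}{\mathcal R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Strong Convergence and Sharp Rates for Finite Noise Estimates of Uncertain Diffusion Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
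\maketitle

\begin{abstract}
This paper concerns the finite noise method of Borggaard and van Wyk for estimating a random diffusion coefficient by least squares. Their convergence theorem asserts weak convergence of a subsequence of the estimates. We prove that, for data with nondegenerate noise, the entire sequence converges strongly to a unique minimizer, at a rate given explicitly by the truncation error and the penalty parameter. This holds whenever the limiting problem is regularized, and for an open and dense set of data means when it is not. We assume no source condition, attainability or identifiability. Two examples show that the exponent in the rate is optimal, and that for degenerate data every weak limit may fail to be a minimizer. Even for such data, we prove that the estimates approach the set of minimizers.
\end{abstract}

\section{Introduction}
We study the recovery of a random coefficient $q$ in the boundary value problem
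\begin{equation}\label{eq:model}
-\nabla\cdot(q\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D,
\end{equation}
from a random field $\uhat$ that models measurements of $u$. Here $D\subset\R^d$, $d\le3$, is a bounded Lipschitz domain and $0\ne f\in L^2(D)$. Let $X=H^1_0(D)$, with inner product $\langle v,w\rangle=\int_D\nabla v\cdot\nabla w\,dx$ and norm $\|\cdot\|$, and let $u(q)\in X$ solve \eqref{eq:model}. Let $H=H^1(D)$ if $d=1$ and $H=H^2(D)$ if $d=2,3$. Admissible sample paths lie in the set
\[
K=\{q\in H:\ q\ge\qmin,\ \|q\|_H\le\qmax\},\qquad \qmin>0,
\]
which we assume nonempty. On a probability space $(\Omega,\mathcal F,\prob)$, put $\HH=L^2(\Omega;H)$ and $\HH^1_0=L^2(\Omega;X)$, and let $\Qad$ consist of the $K$-valued elements of $\HH$. For $\beta\ge0$, the least squares problem is
\begin{equation}\label{eq:P}\tag{$P$}
\min_{q\in\Qad}\ J(q):=\frac12\|u(q)-\uhat\|_{\HH^1_0}^2+\frac\beta2\|q\|_{\HH}^2 .
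\end{equation}

Following the sparse grid approach of \cite{ZG}, Borggaard and van Wyk \cite{BvW} truncate the Karhunen-Lo\`eve (KL) expansion of $\uhat$ after $n$ terms. They seek $q$ as a function of the retained variables $Y_1,\dots,Y_n$ and penalize its mixed derivatives with a weight $\beta_n\to0$. Their main theorem \cite[Theorem 3.6]{BvW} asserts that the resulting minimizers $q_n^*$ have a weakly convergent subsequence, that every weak limit solves \eqref{eq:P}, and that the associated outputs converge strongly. Its proof addresses the case $\beta=0$ and gives no rate.

Uy and Grigoriu \cite{UG} later showed by examples that a truncation adequate for the data may be inadequate for the coefficient. Jadamba et al.\ \cite{JKSST} avoid the nonconvexity of \eqref{eq:P} by using an energy functional instead. In the deterministic theory, rates are usually derived from source conditions \cite{EKN} or from conditional stability estimates \cite{BCDPW}. They describe convergence as the data approach the range of the forward map. In our setting the limiting field $\uhat$ is itself noisy, and its sample paths may lie far from that range. The best fitting coefficient can then jump under an arbitrarily small change in the data. We know of no earlier rate for $q_n^*$ in this situation.

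Two steps of the proof in \cite{BvW} must also be replaced. First, the graph of $q\mapsto u(q)$ is not weakly closed in $\HH\times\HH^1_0$, contrary to \cite[Lemma 2.3]{BvW}. Suppose that $K$ contains the constants $1$ and $2$, and let $q_k$ take these values according to independent fair coin tosses. Then $q_k\rightharpoonup\frac32$ and $u(q_k)\rightharpoonup\frac34u(1)$, whereas $u(\frac32)=\frac23u(1)$. Second, the $Y_k$ are taken there, as a normalization, to span the centered variables in $L^2(\Omega)$. This excludes independent $Y_k$, for which $Y_1Y_2$ is orthogonal to every $Y_k$.

Our main result, Theorem \ref{thm:main}, uses neither step. It states that for nondegenerate noise \eqref{eq:P} has a unique minimizer $q^*$, and that
\begin{equation}\label{eq:intro}
\|q_n^*-q^*\|_{L^p(\Omega;H)}\le C\min_{1\le m\le n}\Big(\varepsilon_m+m^{1/4}\beta_n^{1/(10sm)}\Big)^{1/p},\qquad 1\le p<\infty .
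\end{equation}
Here $\varepsilon_m$ is the error in the $m$-term KL expansion, $s$ is the order of the penalty, and $C$ is independent of $n$. The right side tends to zero for every sequence $\beta_n\to0$. If $\beta=0$ we also require the bound $\qmax$ to be strictly active, and we prove that this holds for an open and dense set of means $\E\uhat$. The exponent $1/p$ cannot be increased.

The proof builds on the classical relation between nearest points and subgradients of a convex function \cite{Asplund}. Almost sure uniqueness of minimizers for random data is a known phenomenon, related to the differentiability of such functions \cite{Aronszajn,Cox}. The closest quantitative result that we know is due to Carlier, Delalande and M\'erigot \cite[Corollary 2.2]{CDM}. They obtain the exponent $1/p$, $p>1$, for the local oscillation of the subdifferential of a convex function on $\R^N$, with a constant depending on $N$. To obtain \eqref{eq:intro}, we show that finitely many output functionals and the excess cost control the full $H$-norm of the error in $q$. Our examples use symmetry and large data to create competing minimizers, as Pighin \cite{Pighin} does for semilinear control problems; see also \cite{CH}.

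Section \ref{sec:infinite} proves a quadratic growth condition for \eqref{eq:P}. Section \ref{sec:finite} constructs smooth comparison fields and derives the convergence theorems. Section \ref{sec:examples} shows that the rate is sharp and that nondegeneracy cannot be omitted.

\section{The Infinite Dimensional Problem}\label{sec:infinite}
We assume throughout that the law of $\uhat$ has compact support $\ZZ\subset X$. This follows from the uniform boundedness of the KL variables required in \cite[Assumption 3.1]{BvW}. The letters $c,C$ denote positive constants. They may depend on $D,f,K,\beta,s$ and the law of $\uhat$, but not on $n$, $m$ or $\beta_n$.

\subsection{Pathwise Minimizers}
We equip $K$ with the metric of $L^\infty(D)$. Since $H$ imbeds compactly in $L^\infty(D)$, the set $K$ is compact, and convergence in $K$ is weak convergence in $H$. As $H$ is separable, its norm gives $K$ the same Borel sets. Let $M=\sup_K\|u(q)\|<\infty$. Subtracting weak formulations gives
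\begin{equation}\label{eq:diff}
\int_D\tilde q\,\nabla\big(u(q)-u(\tilde q)\big)\cdot\nabla\phi\,dx=-\int_D(q-\tilde q)\nabla u(q)\cdot\nabla\phi\,dx,\qquad\phi\in X,
\end{equation}
so that $\|u(q)-u(\tilde q)\|\le M\qmin^{-1}\|q-\tilde q\|_{L^\infty}$ on $K$. For $q\in K$ and $z\in X$, define
\begin{gather*}
j(q,z)=\tfrac12\|u(q)-z\|^2+\tfrac\beta2\|q\|_H^2,\qquad G(q,z)=j(q,z)-\min_Kj(\cdot,z),\\
\M(z)=\{q\in K:G(q,z)=0\},\qquad \Phi(z)=\max_{q\in K}\big(\tfrac12\|z\|^2-j(q,z)\big).
\end{gather*}
The extrema are attained because $j$ is lower semicontinuous. Each function under the maximum is affine in $z$ with gradient $u(q)$, so $\Phi$ is convex and Lipschitz. Hence $G$ is lower semicontinuous and $\M$ has a closed graph. We will also use the identity
\begin{equation}\label{eq:shift}
G(q,z)-G(\tilde q,z)=G(q,z')-G(\tilde q,z')+\langle z'-z,u(q)-u(\tilde q)\rangle .
\end{equation}

Measurability is handled by the following case of the Arsenin-Kunugui theorem \cite[Theorem 18.18]{Kechris}. If $S$ is Polish and a Borel subset of $S\times K$ has a nonempty compact section over every point of $S$, then it contains the graph of a Borel map $S\to K$.

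\begin{lemma}\label{lem:exist}
Problem \eqref{eq:P} has a minimizer, and every $q\in\Qad$ satisfies
\[
\ex(q):=J(q)-\min_{\Qad}J=\E\,G(q,\uhat).
\]
In particular, $q$ is a minimizer if and only if $q\in\M(\uhat)$ a.s.
\end{lemma}
\begin{proof}
Let $\pi$ be a Borel selection of $\M$. Then $\pi(\uhat)\in\Qad$ and $J(q)-J(\pi(\uhat))=\E\,G(q,\uhat)\ge0$.
\end{proof}

\subsection{Nondegenerate Noise}
We call a unit vector $e\in X$ a \emph{noisy direction} if there is a constant $\kappa$ such that, almost surely, the conditional law of $\langle\uhat,e\rangle$ given $\uhat-\langle\uhat,e\rangle e$ has a density bounded by $\kappa$.

\begin{assumption}\label{ass:noise}
The space $X$ has an orthonormal basis $\{e_k\}$ of noisy directions, with constants $\kappa_k$.
\end{assumption}

No restriction is placed on the growth of $\kappa_k$. The assumption holds if the covariance operator is injective and the KL variables are independent with bounded densities. It also holds for the measurement model
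\[
\uhat=u(q^\dagger)+\sum_k\sigma_k\zeta_ke_k,\qquad \sigma_k>0,\quad\sum_k\sigma_k^2<\infty,
\]
where $q^\dagger\in\Qad$ is arbitrary and the $\zeta_k$ are uniform on $[-1,1]$, independent of each other and of $q^\dagger$. Indeed, given $q^\dagger$ and the other $\zeta_i$, the density of $\langle\uhat,e_k\rangle$ is at most $1/(2\sigma_k)$, and this bound is preserved under coarser conditioning.

\begin{lemma}\label{lem:direction}
Let $e$ be a noisy direction with constant $\kappa$, and let $W\le 2M$ be the oscillation of $\langle u(\cdot),e\rangle$ on $K$. If $q^*$ solves \eqref{eq:P}, then
\[
\E\,|\langle u(q)-u(q^*),e\rangle|\le2\sqrt{\kappa W\ex(q)}\qquad\text{for all }q\in\Qad .
\]
\end{lemma}
\begin{proof}
By the definition of $\Phi$, we have $\Phi(z+te)\ge\Phi(z)-G(q,z)+t\langle u(q),e\rangle$ for all $t\in\R$. Take $z=\uhat$ and $t>0$, and add the inequalities for $(q,\pm t)$ and $(q^*,\mp t)$. This gives
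\[
t\,|\langle u(q)-u(q^*),e\rangle|\le G(q,\uhat)+\Phi(\uhat+te)+\Phi(\uhat-te)-2\Phi(\uhat).
\]
On any line parallel to $e$, the function $\Phi$ restricts to a convex function $\varphi$ whose slopes lie in an interval of length $W$. Its second difference is nonnegative and equals the convolution of the measure $\varphi''$ with $(t-|\cdot|)_+$. Hence
\[
\int_\R\big(\varphi(\tau+t)+\varphi(\tau-t)-2\varphi(\tau)\big)\,d\tau=t^2\varphi''(\R)\le t^2W.
\]
Conditioning on $\uhat-\langle\uhat,e\rangle e$, we obtain $\E|\langle u(q)-u(q^*),e\rangle|\le\ex(q)/t+\kappa Wt$. Now take the infimum over $t$.
\end{proof}

\subsection{Activity of the Norm Bound}
When $\beta=0$, control of the $H$-norm must come from the constraint. In this case $j(\cdot,z)$ is differentiable with respect to the $L^\infty$-norm, with derivative $h\mapsto\int_Dh\,\nabla u(q)\cdot\nabla\lambda(q,z)\,dx$. The adjoint state $\lambda=\lambda(q,z)\in X$ solves
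\begin{equation}\label{eq:adjoint}
\int_Dq\nabla\lambda\cdot\nabla\phi\,dx=\langle z-u(q),\phi\rangle,\qquad\phi\in X .
\end{equation}
The product $\nabla u(q)\cdot\nabla\lambda(q,z)\in L^1(D)$ depends continuously on $(q,z)\in K\times X$. Let $\Sigma$ be the set of $z\in X$ for which some $q\in\M(z)$ remains stationary when the norm bound is removed, i.e.
\begin{equation}\label{eq:stationary}
\int_D(\tilde q-q)\,\nabla u(q)\cdot\nabla\lambda(q,z)\,dx\ge0\qquad\text{for all }\tilde q\in H\text{ with }\tilde q\ge\qmin .
\end{equation}
Since $K$ is compact and $\M$ has a closed graph, $\Sigma$ is closed. Taking $\tilde q\ge q$ shows that \eqref{eq:stationary} implies
\begin{equation}\label{eq:sign}
\nabla u(q)\cdot\nabla\lambda(q,z)\ge0\quad\text{a.e.\ in }D .
\end{equation}

\begin{assumption}\label{ass:active}
Either $\beta>0$, or $\beta=0$ and $\ZZ\cap\Sigma=\emptyset$.
\end{assumption}

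Changing the mean of $\uhat$ affects neither its KL variables nor Assumption \ref{ass:noise}. The next theorem shows that Assumption \ref{ass:active} holds for generic means.

\begin{thm}[Genericity]\label{thm:generic}
Let $\beta=0$. The set of $w\in X$ for which $\uhat+w$ satisfies Assumption \ref{ass:active} is open and dense in $X$.
\end{thm}
\begin{proof}
The set is open because $\ZZ$ is compact and $\Sigma$ is closed. By translation, it suffices to show that it has elements of arbitrarily small norm. Let $\psi(x)=\sum_{l=1}^d\dist(x_l,\mathbb Z)^{2/3}$, a bounded periodic function in $H^1_{\mathrm{loc}}(\R^d)$. For $\eta>0$ and $i\in\mathbb N$ put
\[
w_i(x)=\eta\,i^{-1}\dist(x,\partial D)\,\psi(ix).
\]
Then $w_i\in X$, $\|w_i\|\le C\eta$ and $\|w_i\|_{L^\infty}\to0$. Suppose that for every $i$ there is $z_i\in\ZZ$ with $z_i+w_i\in\Sigma$, and let $q_i$ be a corresponding stationary point. Along a subsequence, $(q_i,z_i)\to(q,z)$ in $K\times\ZZ$.

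The function $\lambda_i=\lambda(q_i,z_i+w_i)-\lambda(q_i,z_i)$ satisfies $\int_Dq_i\nabla\lambda_i\cdot\nabla\phi\,dx=\langle w_i,\phi\rangle$. Moreover $w_i/q_i\in X$, and
\[
q_i\nabla(w_i/q_i)-\nabla w_i=-w_i\nabla q_i/q_i\to0\quad\text{in }L^2(D).
\]
Thus $\|\lambda_i-w_i/q_i\|\to0$. With $F=\nabla u(q)\cdot\nabla\lambda(q,z)$ and $B=\eta\dist(\cdot,\partial D)\,q^{-1}\nabla u(q)$, condition \eqref{eq:sign} becomes
\[
F(x)+B(x)\cdot(\nabla\psi)(ix)+r_i(x)\ge0,\qquad \|r_i\|_{L^1}\to0 .
\]
Multiply by $1_E(ix)$, where $E$ is the periodic set $\{x:\pm x_l\in(0,1/k)+\mathbb Z\}$ and $k\ge2$. The mean of $\nabla\psi$ over $E$ is $\pm k^{1/3}$ times the $l$th coordinate vector. Rescaled periodic functions converge weakly to their means, so in the limit $F\pm k^{1/3}B_l\ge0$ a.e. Since $k$ and $l$ are arbitrary, $B=0$. Then $u(q)=0$, which contradicts $f\ne0$.
\end{proof}

\begin{lemma}\label{lem:mu}
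Under Assumption \ref{ass:active} there is $\mu\ge0$ with $\beta+\mu>0$ such that
\[
G(q,z)\ge\tfrac\mu2\big(\qmax^2-\|q\|_H^2\big)\qquad\text{for all }(q,z)\in K\times\ZZ .
\]
\end{lemma}
\begin{proof}
If $\beta>0$, take $\mu=0$. Let $\beta=0$ and suppose that no $\mu>0$ works. Then there are $(q_i,z_i)\in K\times\ZZ$ with $G(q_i,z_i)<d_i/i^2$, where $d_i=\qmax-\|q_i\|_H>0$. A subsequence converges to a pair $(q,z)$ with $z\in\ZZ$ and $q\in\M(z)$. Fix $\tilde q\in H$ with $\tilde q\ge\qmin$ and let $t_i=d_i/i$. For large $i$ we have $q_i+t_i(\tilde q-q_i)\in K$, and therefore
\[
\frac{j(q_i+t_i(\tilde q-q_i),z_i)-j(q_i,z_i)}{t_i}\ge-\frac{G(q_i,z_i)}{t_i}\ge-\frac1i .
\]
The mean value theorem and the continuity of the derivative give \eqref{eq:stationary} in the limit. Hence $z\in\Sigma$, a contradiction.
\end{proof}

\subsection{A Quadratic Growth Condition}
The estimates of Lemma \ref{lem:direction} cannot in general be summed over a basis. The following lemma shows that finitely many of them suffice.

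\begin{lemma}\label{lem:modes}
Let Assumption \ref{ass:active} hold and let $\{e_k\}$ be an orthonormal basis of $X$. There are $N$ and $C$ such that, for all $z\in\ZZ$, $q^*\in\M(z)$ and $q\in K$,
\[
\|q-q^*\|_H\le C\Big(\sqrt{G(q,z)}+\sum_{k=1}^N|\langle u(q)-u(q^*),e_k\rangle|\Big).
\]
\end{lemma}
\begin{proof}
Put $h=q-q^*$, which we may assume nonzero, and $\Delta=u(q)-u(q^*)$. The midpoints $\bar q=\frac12(q+q^*)$ and $\bar v=\frac12(u(q)+u(q^*))$ satisfy
\[
\bar q\,\nabla\bar v=\tfrac12\big(q\nabla u(q)+q^*\nabla u(q^*)\big)-\tfrac14h\nabla\Delta .
\]
It follows that $\int_D\bar q\,\nabla(u(\bar q)-\bar v)\cdot\nabla\phi\,dx=\frac14\int_Dh\nabla\Delta\cdot\nabla\phi\,dx$ for $\phi\in X$, so $\|u(\bar q)-\bar v\|\le C\|h\|_H\|\Delta\|$. We also have $\|\bar q\|_H^2=\frac12\|q\|_H^2+\frac12\|q^*\|_H^2-\frac14\|h\|_H^2$. Lemma \ref{lem:mu} and the convexity of $\|\cdot-z\|^2$ now give
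\[
\tfrac\mu8\|h\|_H^2\le G(\bar q,z)\le\tfrac12G(q,z)-\tfrac\beta8\|h\|_H^2+C\|h\|_H\|\Delta\| .
\]
Since $\beta+\mu>0$, there is a constant $C_1$ with
\begin{equation}\label{eq:mid}
\|h\|_H\le C_1\big(\sqrt{G(q,z)}+\|\Delta\|\big).
\end{equation}

By \eqref{eq:diff}, $\Delta/\|h\|_H$ is the solution $w\in X$ of
\[
\int_Dq^*\nabla w\cdot\nabla\phi\,dx=-\int_Dh_0\nabla u(q)\cdot\nabla\phi\,dx,\qquad \phi\in X,
\]
with $h_0=h/\|h\|_H$. This solution depends continuously on $(q^*,q,h_0)$ in the $L^\infty$ metric, in which $K$ and the closed unit ball of $H$ are compact. All the quotients $\Delta/\|h\|_H$ therefore lie in one compact subset of $X$. Let $\Pi_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. For some $N$ independent of $q$, $q^*$ and $z$, we then have $\|\Delta-\Pi_N\Delta\|\le\|h\|_H/(2C_1)$. This term can be absorbed into the left side of \eqref{eq:mid}.
\end{proof}

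\begin{thm}[Quadratic Growth]\label{thm:growth}
Under Assumptions \ref{ass:noise} and \ref{ass:active}, problem \eqref{eq:P} has a unique minimizer $q^*$, and
\[
\big(\E\|q-q^*\|_H\big)^2\le C\big(J(q)-J(q^*)\big)\qquad\text{for all }q\in\Qad .
\]
\end{thm}
\begin{proof}
Let $q^*$ be any minimizer. Apply Lemma \ref{lem:modes} with $z=\uhat$ and take expectations. Jensen's inequality gives $\E\sqrt{G(q,\uhat)}\le\sqrt{\ex(q)}$, and Lemma \ref{lem:direction} bounds each of the other $N$ terms by $C\sqrt{\ex(q)}$. Uniqueness follows by taking $q$ to be a second minimizer.
\end{proof}

\section{Convergence of the Finite Noise Approximation}\label{sec:finite}
Write the truncated KL expansion of the data as
\[
\uhat^n=\uhat_0+\sum_{k=1}^n\sqrt{\nu_k}\,Y_kb_k ,
\]
where $\uhat_0=\E\uhat$, the $b_k$ are orthonormal eigenvectors of the covariance operator in $X$, and the $Y_k$ are centered and orthonormal. As in \cite{BvW}, we consider expansions with infinitely many terms. The orthogonal projections that define $\uhat^n$ converge uniformly on compact sets, so
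\[
\varepsilon_n:=\operatorname*{ess\,sup}_\Omega\|\uhat-\uhat^n\|\downarrow0 .
\]
If $|Y_k|\le\bar y$ for all $k$, as is assumed in \cite{BvW}, then $\varepsilon_n\le\bar y\,\|\uhat-\uhat^n\|_{\HH^1_0}$.

Fix an integer $s\ge1$ and numbers $\beta_n\in(0,1]$ with $\beta_n\to0$. For a function $q=q(y_1,\dots,y_n)$ with values in $H$, let
\[
\|q\|_\mix^2=\sum_{|\gamma|_\infty\le s}\E\,\|D_y^\gamma q(Y_1,\dots,Y_n)\|_H^2 .
\]
We identify $q$ with the random field $q(Y_1,\dots,Y_n)$. The finite noise problem is
\begin{equation}\label{eq:Pn}\tag{$P^n$}
\min_q\ \frac12\|u(q)-\uhat^n\|_{\HH^1_0}^2+\frac\beta2\|q\|_{\HH}^2+\frac{\beta_n}2\|q\|_\mix^2 .
\end{equation}
Here $q$ ranges over the $K$-valued functions in the mixed Sobolev space weighted by the density of $(Y_1,\dots,Y_n)$. If there is no density, we use smooth $K$-valued functions. For $\beta=0$ this is the problem of \cite{BvW}, apart from a relaxation of the bounds that we discuss at the end of this section.

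We let $q_n^*$ denote any feasible function whose cost is within $\beta_n$ of the infimum. Such functions always exist, and exact minimizers are included. For every feasible $\hat q$,
\begin{equation}\label{eq:opt}
\E\,G(q_n^*,\uhat^n)+\tfrac{\beta_n}2\|q_n^*\|_\mix^2\le\E\,G(\hat q,\uhat^n)+\tfrac{\beta_n}2\|\hat q\|_\mix^2+\beta_n .
\end{equation}

Our estimates are expressed through
\[
\delta_n=\min_{1\le m\le n}\Big(\varepsilon_m+m^{1/4}\beta_n^{1/(10sm)}\Big).
\]
Since $\limsup\delta_n\le\varepsilon_m$ for every $m$, we have $\delta_n\to0$. Taking $m=n$ shows that
\begin{equation}\label{eq:smallbeta}
\delta_n\le2\varepsilon_n\qquad\text{if }\beta_n\le(n^{-1/4}\varepsilon_n)^{10sn}.
\end{equation}
For general $\beta_n$, let $L_n=\lceil\min\{n,\log(1/\beta_n)\}\rceil$. Taking $m=\lfloor cL_n/\log L_n\rfloor$ with $c$ small shows that, for large $n$,
\begin{equation}\label{eq:algebraic}
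\delta_n\le C\Big(\frac{\log L_n}{L_n}\Big)^{\alpha}\qquad\text{if }\varepsilon_m=O(m^{-\alpha}).
\end{equation}

A minimizer of \eqref{eq:P} may be a discontinuous function of the data, and nothing is assumed about the joint law of the $Y_k$. We therefore build comparison functions by the standard device of a randomly shifted grid.

\begin{lemma}\label{lem:smooth}
For $m\ge1$ and $0<t\le1$ there is a smooth function $\hat q:\R^m\to H$ with values in $K$ such that
\[
\E\,G(\hat q,\uhat^m)+t\|\hat q\|_\mix^2\le C\sqrt m\;t^{1/(5sm)}.
\]
\end{lemma}
\begin{proof}
Let $r=\sqrt{c_sm}\,t^{1/(5sm)}$, where $c_s\ge1$ depends only on $s$ and is specified below. Since $G(\cdot,\uhat^m)\le C$ on $K$, a constant function will do if $r\ge1$. Assume $r<1$ and put $\theta=r/m$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and let
\[
\varphi(\tau)=\chi(\tau/\theta)-\chi((\tau-1)/\theta).
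\]
The integer translates of $\varphi$ form a nonnegative partition of unity, and $\varphi=1$ on $[\theta,1]$. Moreover $\sum_i|\varphi^{(l)}(\tau-i)|\le C\theta^{-l}$ for $0\le l\le s$.

Given $a\in[0,1)^m$, call an outcome bad if the fractional part of $Y_k/r-a_k$ is less than $\theta$ for some $k\le m$. Averaged over $a$, the probability of a bad outcome is at most $m\theta=r$. Fix $a$ for which it is at most $r$. For $i\in\mathbb Z^m$ let $z_i=\uhat_0+\sum_{k\le m}\sqrt{\nu_k}\,r(i_k+a_k)b_k$, choose $q_i\in\M(z_i)$, and set
\[
\hat q(y)=\sum_{i\in\mathbb Z^m}q_i\prod_{k=1}^m\varphi(y_k/r-a_k-i_k).
\]
This function is smooth, and it is $K$-valued by convexity. At an outcome that is not bad, $\hat q=q_i$ for an index with $\|z_i-\uhat^m\|\le r(\sum_k\nu_k)^{1/2}$. There \eqref{eq:shift} gives $G(\hat q,\uhat^m)\le2M\|z_i-\uhat^m\|\le Cr$. Hence $\E\,G(\hat q,\uhat^m)\le Cr$.

Each of the $(s+1)^m$ derivatives in the mixed norm is bounded in $H$ by $\qmax C^m(\theta r)^{-sm}$, where $C$ depends only on $s$. For a suitable $c_s$ we conclude that
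\[
t\|\hat q\|_\mix^2\le t\,\qmax^2\,(c_sm/r^2)^{2sm}=\qmax^2\,t^{1/5}\le\qmax^2\,r .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
Let $q^*$ solve \eqref{eq:P} and write $\RR(q)=\E\|u(q)-u(q^*)\|$. For each $n$ there is $\hat q\in\Qad$ such that the quantities $\ex_n=\ex(\hat q)+\ex(q_n^*)$ and $\RR_n=\RR(\hat q)+\RR(q_n^*)$ satisfy
\begin{equation}\label{eq:compare}
\ex_n\le C\delta_n(\delta_n+\RR_n).
\end{equation}
\end{lemma}
\begin{proof}
Let $m$ attain the minimum in $\delta_n$, and take $\hat q$ from Lemma \ref{lem:smooth} with $t=\beta_n$. Its mixed norm is unchanged when it is regarded as a function of $n\ge m$ variables, and
\[
\E\,G(\hat q,\uhat^m)+\beta_n\|\hat q\|_\mix^2+\beta_n\le C\delta_n^2 .
\]
Identity \eqref{eq:shift} for the pair $\hat q,q^*$, with $z=\uhat$ and $z'=\uhat^m$, gives $\ex(\hat q)\le C\delta_n^2+\varepsilon_m\RR(\hat q)$. The same identity for the pair $q_n^*,\hat q$, with $z'=\uhat^n$, together with \eqref{eq:opt}, gives $\ex(q_n^*)-\ex(\hat q)\le C\delta_n^2+\varepsilon_n\RR_n$. Finally, $\varepsilon_n\le\varepsilon_m\le\delta_n$.
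\end{proof}

We first record what holds without Assumptions \ref{ass:noise} and \ref{ass:active}.

\begin{thm}[Arbitrary Data]\label{thm:general}
Let $V=H$ if $\beta>0$ and $V=L^\infty(D)$ if $\beta=0$. Then $J(q_n^*)-\min J\le C\delta_n$, and there are minimizers $\tilde q_n$ of \eqref{eq:P} such that
\[
\|q_n^*-\tilde q_n\|_{L^p(\Omega;V)}+\|u(q_n^*)-u(\tilde q_n)\|_{L^p(\Omega;X)}\to0,\qquad1\le p<\infty .
\]
If all minimizers of \eqref{eq:P} have the same output $u^*$, then $u(q_n^*)\to u^*$ in $\HH^1_0$ and every weak subsequential limit of $q_n^*$ in $\HH$ solves \eqref{eq:P}. This is the case under Assumption \ref{ass:noise}, and also if $\beta=0$ and $\uhat\in u(\Qad)$.
\end{thm}
\begin{proof}
The cost estimate follows from \eqref{eq:compare}, since $\delta_n$ and $\RR_n$ are bounded. The distance in $V$ is lower semicontinuous on $K\times K$. Hence $\dist_V(q,\M(z))$ is attained and is lower semicontinuous in $(q,z)$. The selection theorem provides a Borel map assigning to $(q,z)$ a nearest point of $\M(z)$. Let $\tilde q_n$ be its value at $(q_n^*,\uhat)$. It solves \eqref{eq:P} by Lemma \ref{lem:exist}.

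Every subsequence has a further subsequence along which $G(q_n^*,\uhat)\to0$ a.s. At an outcome where this holds, each cluster point of that subsequence in $K$ belongs to $\M(\uhat)$. If $\beta>0$, convergence of the cost and of the misfit forces convergence of the $H$-norms, so the cluster point is approached strongly in $H$. Thus $\|q_n^*-\tilde q_n\|_V\to0$ a.s.\ along the subsequence. Dominated convergence and \eqref{eq:diff} give the displayed limit.

Suppose that the optimal output $u^*$ is unique. Then $u(q_n^*)\to u^*$. If $q_{n_i}^*\rightharpoonup q$, then $q$ lies in the closed convex set $\Qad$. As the $q_n^*$ are uniformly bounded, for $\phi\in\HH^1_0$ we have
\[
\E\int_Df\phi\,dx=\E\int_Dq_{n_i}^*\nabla u^*\cdot\nabla\phi\,dx+o(1)\to\E\int_Dq\nabla u^*\cdot\nabla\phi\,dx .
\]
So $u(q)=u^*$, and $J(q)\le\liminf J(q_{n_i}^*)=\min J$. Under Assumption \ref{ass:noise}, uniqueness of the output follows from Lemma \ref{lem:direction}. If $\beta=0$ and $\uhat\in u(\Qad)$, the optimal output is $\uhat$.
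\end{proof}

Combining Lemma \ref{lem:compare} with quadratic growth gives the main theorem.

\begin{thm}[Strong Convergence and Rate]\label{thm:main}
Let Assumptions \ref{ass:noise} and \ref{ass:active} hold. For every sequence $\beta_n\to0$, the entire sequence $q_n^*$ converges strongly in $\HH$ to the unique minimizer $q^*$ of \eqref{eq:P}. Moreover $J(q_n^*)-J(q^*)\le C\delta_n^2$, and
\[
\|q_n^*-q^*\|_{L^p(\Omega;H)}+\|u(q_n^*)-u(q^*)\|_{L^p(\Omega;X)}\le C\delta_n^{1/p},\qquad1\le p<\infty .
\]
In particular, if the $Y_k$ are uniformly bounded and $\beta_n$ is as in \eqref{eq:smallbeta}, then
\[
\E\|q_n^*-q^*\|_H+\|q_n^*-q^*\|_{\HH}^2\le C\|\uhat-\uhat^n\|_{\HH^1_0}.
\]
\end{thm}
\begin{proof}
Theorem \ref{thm:growth} and \eqref{eq:diff} give $\RR_n\le C\sqrt{\ex_n}$. Inserting this in \eqref{eq:compare} yields $\ex_n\le C\delta_n^2$. By Theorem \ref{thm:growth} again, $\E\|q_n^*-q^*\|_H\le C\delta_n$, and so
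\[
\E\|q_n^*-q^*\|_H^p\le C(2\qmax)^{p-1}\delta_n .
\]
The output estimate follows from \eqref{eq:diff}.
\end{proof}

A rate for the outputs remains available when Assumption \ref{ass:active} fails. With $\Pi_N$ the projection onto the span of $e_1,\dots,e_N$, let
\[
\tau_N=\sup_{q,\tilde q\in K}\|(I-\Pi_N)(u(q)-u(\tilde q))\|,\qquad B_N=\sum_{k=1}^N\sqrt{\kappa_k\tau_{k-1}} .
\]
Since $u(K)$ is compact, $\tau_N\to0$.

\begin{thm}\label{thm:output}
Under Assumption \ref{ass:noise} alone,
\[
\E\|u(q_n^*)-u^*\|\le C\inf_{N\ge1}\big((1+B_N^2)\delta_n+\tau_N\big).
\]
If $\tau_N=O(N^{-a})$ and $\kappa_k=O(k^b)$ with $0<a<b+2$, the right side is $O(\delta_n^{a/(b+2)})$.
\end{thm}
\begin{proof}
Lemma \ref{lem:direction} gives $\RR(q)\le2B_N\sqrt{\ex(q)}+\tau_N$. By \eqref{eq:compare} and Young's inequality,
\[
\RR_n\le CB_N\sqrt{\delta_n(\delta_n+\RR_n)}+2\tau_N\le CB_N^2\delta_n+\tfrac12(\delta_n+\RR_n)+2\tau_N ,
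\]
with $C$ independent of $N$. For the last claim, use $B_N^2=O(N^{b-a+2})$ and take $N=\lceil\delta_n^{-1/(b+2)}\rceil$.
\end{proof}

In \cite{BvW} both bounds defining $K$ are relaxed by an amount $1/k_n\to0$. Our proofs do not need this, but they allow it when $K$ has an interior point in $H$. Moving a relaxed minimizer a fraction $O(1/k_n)$ of the way to that point produces an element of $\Qad$ and changes $j$ by $O(1/k_n)$. The estimates above then hold with $\delta_n+k_n^{-1/2}$ in place of $\delta_n$.

\section{Examples}\label{sec:examples}
In this section $D=(-\frac12,\frac12)$ and $f=1$, while $0<\qmin<\qmax$ and $\beta\ge0$ are arbitrary. The solution $v=u(q)$ satisfies
\[
v'(x)=\frac{x_q-x}{q(x)},\qquad x_q=\frac{\int_Dx/q\,dx}{\int_D1/q\,dx}\in D .
\]
The reflection $\check q(x)=q(-x)$ preserves $K$ and commutes with $u$. Both examples rest on an even datum whose best fits lie in two separated branches.

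\begin{lemma}\label{lem:branches}
There are an even $z_0\in X$, an odd unit vector $e\in X$, a bounded linear functional $\Lambda$ on $H$, a constant $c_0>0$, and nonempty compact sets $K^\pm\subset K$ exchanged by reflection, with the following properties.
\begin{enumerate}
\item[(i)] On $K^\pm$ we have $\pm\langle u(q),e\rangle\ge c_0$ and $\pm\Lambda(q)\ge c_0$.
\item[(ii)] If $\|z-z_0\|\le1$ and $q\in K\setminus(K^+\cup K^-)$, then $G(q,z)\ge1$.
\item[(iii)] If $\beta=0$ and $\|z-z_0\|\le1$, then $z\notin\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $r>0$ let $w(x)=-(r-|x|)_+$ and $\Lambda(q)=\int_0^r(q(-x)-q(x))\,dx$. Elements of $K$ are uniformly $\frac12$-H\"older continuous. Hence, uniformly on $K$, we have $\Lambda(q)=O(r^{3/2})$ and
\begin{equation}\label{eq:expand}
\langle u(q),w\rangle=\int_0^r\Big(\frac{x_q-x}{q(x)}-\frac{x_q+x}{q(-x)}\Big)dx=\frac{x_q\Lambda(q)}{q(0)^2}+O(r^2).
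\end{equation}
Let $q_1=\frac12(\qmin+\qmax)-\eta\sgn(x)|x|^{2/3}$, with $\eta>0$ so small that $q_1\in K$. Since $1/q_1$ is increasing, $x_{q_1}>0$. Also $\Lambda(q_1)=\frac65\eta r^{5/3}$. Thus there is $c_1>0$ with $\langle u(q_1),w\rangle\ge2c_1r^{5/3}$ for all small $r$.

The set $K^0=\{q\in K:\langle u(q),w\rangle\ge c_1r^{5/3}\}$ is compact and invariant under reflection. For small $r$, \eqref{eq:expand} shows that on $K^0$
\[
x_q\Lambda(q)\ge cr^{5/3},\qquad\text{and hence}\qquad|x_q|\ge cr^{1/6}\ge2r .
\]
Fix such an $r$ and put $K^\pm=\{q\in K^0:\pm x_q\ge2r\}$. Let $e$ be the normalized representative in $X$ of the functional $v\mapsto v(r)-v(-r)$, which is an odd function. On $K^\pm$ we have $\pm u(q)'\ge r/q$ in $(-r,r)$, and (i) follows.

Take $z_0=Rw$ with $R$ large. For $\|z-z_0\|\le1$ and $q\notin K^0$,
\[
G(q,z)\ge j(q,z)-j(q_1,z)\ge Rc_1r^{5/3}-C,
\]
where $C$ does not depend on $R$. This gives (ii).

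For (iii), suppose that $q\in\M(z)$ satisfies \eqref{eq:sign}. By (ii) and reflection, we may assume $q\in K^+$. Equation \eqref{eq:adjoint} reads $q\lambda'=z'-u(q)'+k$ for a constant $k$. On $(-r,0)$ we have $u(q)'>0$ and $z_0'=-R$. Averaging $q\lambda'\ge0$ over this interval gives $k\ge R-C$. On $(x_q,\frac12)$ we have $u(q)'<0$ and $z_0'=0$, and the length of this interval is bounded below on the compact set $K$. Averaging $q\lambda'\le0$ over it gives $k\le C$. The constants do not depend on $R$, so we reach a contradiction for large $R$.
\end{proof}

\subsection{Sharpness of the Rate}
The first example has independent uniform KL variables. It applies to every choice of penalty parameters.

\begin{thm}\label{thm:sharp}
For each $\alpha>0$ there are data with independent uniform KL variables and $\varepsilon_m=O(m^{-\alpha})$ that satisfy Assumptions \ref{ass:noise} and \ref{ass:active} and have the following property. For every sequence $\beta_n\to0$, every $1\le p<\infty$ and all large $n$,
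\[
\E\|q_n^*-q^*\|_H^p\ge c_p\,L_n^{-\alpha-7/2}\ge c_p'\,\delta_n^{1+4/\alpha},
\]
with $c_p,c_p'>0$. Hence the exponent $1/p$ in Theorem \ref{thm:main} cannot be increased.
\end{thm}
\begin{proof}
The second inequality follows from \eqref{eq:algebraic}. We prove the first in four steps.

\emph{Step 1: the data.} Let $\mathcal D$ be the compact set $u(K^+)-u(K^-)$, and put
\[
\Psi(z)=\min_{K^-}j(\cdot,z)-\min_{K^+}j(\cdot,z).
\]
By symmetry $\Psi(z_0)=0$. Since $\frac12\|z\|^2-j(q,z)$ is affine in $z$ with gradient $u(q)$,
\begin{equation}\label{eq:Psi}
\min_{\Delta\in\mathcal D}\langle h,\Delta\rangle\le\Psi(z+h)-\Psi(z)\le\max_{\Delta\in\mathcal D}\langle h,\Delta\rangle,\qquad z,h\in X.
\end{equation}
By passing to a subsequence of an orthonormal sequence, choose even orthonormal functions $g_i$ with $|\langle g_i,\Delta\rangle|\le c_02^{-i-1}$ on $\mathcal D$. Let
\[
a_i=\frac{\sqrt6}{\pi i},\qquad\tilde e=e-\sum_ia_ig_i,\qquad b_{2i-1}=g_i+a_i\tilde e .
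\]
As $\|\tilde e\|^2=2$ and $\langle g_i,\tilde e\rangle=-a_i$, the $b_{2i-1}$ are orthonormal. Their orthogonal complement contains every odd function orthogonal to $e$, so we can complete them to an orthonormal basis by vectors $b_{2i}$. On $\mathcal D$ we have $\langle e,\Delta\rangle\ge2c_0$, and therefore $\langle\tilde e,\Delta\rangle\ge c_0$ and $\langle b_1,\Delta\rangle\ge c_0/2$. Set
\[
\uhat=z_0+\sum_k\sqrt{\nu_k}\,Y_kb_k,\qquad\sqrt{\nu_k}=\sigma k^{-\alpha-1/2},
\]
where the $Y_k$ are independent and uniform on $[-\sqrt3,\sqrt3]$, and $\sigma>0$ is such that $3\sum_k\nu_k\le1$. Then $\|\uhat-z_0\|\le1$, so both assumptions hold, the second by Lemma \ref{lem:branches}(iii).

\emph{Step 2: a block of variables that decides the branch.} Let $L=L_n$ and $I=\{L+1,\dots,2L\}$. We call $Y_{2i-1}$, $i\in I$, the block variables. Put
\[
t_i=a_i\sqrt{\nu_{2i-1}},\qquad t=t_{2L}\ge cL^{-\alpha-3/2},\qquad T=\sum_{i\in I}t_iY_{2i-1},
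\]
and note that $t\le t_i\le Ct$ on $I$. We can write $\uhat=Z+T\tilde e+\sum_{i\in I}\sqrt{\nu_{2i-1}}\,Y_{2i-1}g_i$, where $Z$ depends only on the variables outside the block. By \eqref{eq:Psi}, there is a unique $\tau=\tau(Z)$ with $\Psi(Z+\tau\tilde e)=0$, and $|\tau|\le|\Psi(Z)|/c_0$. The sum involving the $g_i$ changes $\Psi$ by at most $c_02^{-L-1}$. By Lemma \ref{lem:branches},
\begin{equation}\label{eq:jump}
\pm(T-\tau)\ge2^{-L}\quad\Longrightarrow\quad\pm\Psi(\uhat)>0\quad\Longrightarrow\quad\pm\Lambda(q^*)\ge c_0 .
\end{equation}

We claim that $\prob(|\tau|\le t/2)\ge ct$. Write $Z=z_0+\sqrt{\nu_1}Y_1b_1+Z'$. We have $\|Z'\|^2\le\sum_{k\ge2}\nu_kY_k^2$, and this sum lies below any given positive number with positive probability. So with a probability bounded below independently of $L$, we have $|\Psi(z_0+Z')|\le c_0\sqrt{\nu_1}/2$. For such $Z'$, the function $y\mapsto\Psi(z_0+\sqrt{\nu_1}yb_1+Z')$ has a zero in $[-1,1]$, since its slopes lie between $c_0\sqrt{\nu_1}/2$ and $2M\sqrt{\nu_1}$. If $Y_1$ is within $ct$ of that zero, then $|\tau|\le t/2$. The claim follows from the independence of $Y_1$ and $Z'$.

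\emph{Step 3: smoothness of the estimate in the block.} Freeze the variables outside the block, and let $\E'$ denote expectation over the block. Regard $F=\Lambda(q_n^*)$ as a function of the block variables, and put $\|F\|_*^2=\sum_{\gamma\in\{0,1\}^L}\E'|D^\gamma F|^2$.

If $L\ge n$, then $F$ is constant and $\|F\|_*\le C$. Otherwise $L\ge\log(1/\beta_n)$, and \eqref{eq:opt} with a constant $\hat q$ gives $\E\|F\|_*^2\le C/\beta_n\le C3^L$. In either case $\prob(\|F\|_*>2^L)\le C(3/4)^L=o(t)$. For large $n$, the frozen variables therefore satisfy
\begin{equation}\label{eq:frozen}
|\tau|\le t/2\quad\text{and}\quad\|F\|_*\le2^L
\end{equation}
with probability at least $ct$. Fix such values.

Let $\rho$ be the density of $T$ and let $\varphi(y)=\rho(y)\,\E'[F\mid T=y]$. Its Fourier transform is $\hat\varphi(\xi)=\E'[F\exp(-\mathrm i\xi T)]$. As a functional of $F$, this is a tensor product of $L$ functionals on $H^1(-\sqrt3,\sqrt3)$. Integration by parts and the trace inequality bound the norm of each by $C_2/(t|\xi|)$, with $C_2$ absolute. Since $\|\cdot\|_*$ is the Hilbert tensor product norm and $|F|\le C$,
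\[
|\hat\varphi(\xi)|\le\min\Big\{C,\ \Big(\frac{2C_2}{t|\xi|}\Big)^L\Big\}.
\]
For $L\ge3$, Fourier inversion shows that $\varphi$ has a $C^1$ representative with $|\varphi'|\le Ct^{-2}$.

\emph{Step 4: the error near the jump.} The density $\rho$ is even and nonincreasing on $[0,\infty)$, being a convolution of centered uniform densities. It is bounded by $1/(2\sqrt3\,t)$, so $\prob(|T|>t)\ge1-1/\sqrt3$. As $|T|\le CtL$, it follows that $\rho\ge c/(tL)$ on $[-t,t]$.

Let $\ell=c_2t/L$ with $c_2>0$ small. For large $n$ we have $2^{-L}\le\ell\le t/4$, and
\[
|\varphi(y)-\varphi(\tau)|\le c_0\rho(y)/2\qquad\text{for }|y-\tau|\le2\ell .
\]
If $\varphi(\tau)\le0$, let $S=(\tau+\ell,\tau+2\ell)$. By \eqref{eq:jump},
\[
\E'\big[(\Lambda(q^*)-F)1_{T\in S}\big]\ge\int_S(c_0\rho-\varphi)\,dy\ge\frac{c_0}2\int_S\rho\,dy .
\]
If $\varphi(\tau)>0$, the same lower bound holds for $F-\Lambda(q^*)$ with $S=(\tau-2\ell,\tau-\ell)$. Since $\int_S\rho\,dy\ge cL^{-2}$, Jensen's inequality gives $\E'|\Lambda(q^*-q_n^*)|^p\ge c\,(c_0/2)^pL^{-2}$. Integrating over the event \eqref{eq:frozen} completes the proof.
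\end{proof}

For these data, convergence at any algebraic rate in $n$ requires $\beta_n\le\exp(-n^c)$ for some $c>0$ and all large $n$. The need for very small penalty parameters, as in \eqref{eq:smallbeta}, is thus a property of the method itself.

\subsection{Failure of Convergence for Degenerate Data}
The second example satisfies \cite[Assumption 3.1]{BvW}. It does not satisfy the spanning normalization mentioned in the introduction. It shows that the conclusion of \cite[Theorem 3.6]{BvW} does not hold for general data.

\begin{thm}\label{thm:counter}
There are data with $|Y_k|\le2$, for which each $(Y_1,\dots,Y_n)$ has a density supported on a box and bounded there above and away from zero, such that the following holds. If $\beta_n\le8^{-5sn^2}$, then no subsequence of $u(q_n^*)$ converges in $\HH^1_0$, and no weak subsequential limit of $q_n^*$ solves \eqref{eq:P}.
\end{thm}
\begin{proof}
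Let $\zeta_1,\zeta_2,\dots$ be uniform on $[-1,1]$ and let $\chi$ be uniform on $\{-1,0,1\}$, all independent. Put $\xi_1=\zeta_1$, $\xi_2=\zeta_2$ and, for $k\ge3$,
\[
\xi_k=\begin{cases}\zeta_k+4\chi\zeta_{k-1},&\chi=\pm1,\\ 5\zeta_k,&\chi=0.\end{cases}
\]
These variables are centered and uncorrelated, because the covariances conditional on $\chi=1$ and $\chi=-1$ cancel. Their variances $\sigma_k^2$ equal $1/3$ for $k\le2$ and $59/9$ otherwise, so $Y_k=\xi_k/\sigma_k$ satisfies $|Y_k|\le2$. Given $\chi=0$, the vector $(Y_1,\dots,Y_n)$ is uniform on a box. Given $\chi=\pm1$, it is uniform on a parallelepiped inside that box. This proves the claims about the densities.

Let $b_1\in X$ be the normalization of $\frac14-x^2$, so that $\langle v,b_1\rangle$ is a positive multiple of $\int_Dv\,dx$. Let $E$ be the space of even functions in $X$ orthogonal to $b_1$. Choose an orthonormal basis $\{b_k\}_{k\ge2}$ of $E\oplus\R e$ with $\langle b_k,e\rangle=\eta\sigma_k2^{-k}$, where $\eta>0$ normalizes this sequence in $\ell^2$. Then
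\[
\uhat=z_0+\sum_{k\ge1}2^{-k-1}Y_kb_k
\]
is a KL expansion, and $\|\uhat^n-z_0\|\le1$. The odd part of $\uhat^n$ is $T_ne$, where $T_n=\eta\sum_{k=2}^n4^{-k}\xi_k$. On the event $A=\{\chi=-1\}$ this sum telescopes to $T_n=\eta4^{-n}\zeta_n$ for $n\ge2$.

For $q\in K$ we have $j(q,\uhat^n)-j(\check q,\uhat^n)=-2T_n\langle u(q),e\rangle$. By Lemma \ref{lem:branches}, it follows that on $A$
\[
G(q,\uhat^n)\ge c\,4^{-n}|\zeta_n|\qquad\text{whenever }q\notin K^{\sgn\zeta_n}.
\]
On the other hand, \eqref{eq:opt} and Lemma \ref{lem:smooth} with $m=n$ give $\E\,G(q_n^*,\uhat^n)\le C\sqrt n\,8^{-n}$. By Markov's inequality,
\[
\prob\big(A\cap\{q_n^*\notin K^{\sgn\zeta_n}\}\big)\le\prob(|\zeta_n|\le1/n)+Cn^{3/2}2^{-n}\to0 .
\]
Therefore $\liminf\E[1_A\sgn(\zeta_n)\langle u(q_n^*),e\rangle]\ge c_0/3$. The variables $1_A\sgn\zeta_n$ are bounded and orthogonal, so they tend weakly to zero in $L^2(\Omega)$. Hence no subsequence of $u(q_n^*)$ converges strongly.

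Suppose finally that, along a subsequence, $q_n^*\rightharpoonup q$ and $q$ solves \eqref{eq:P}. The direction $b_1$ is noisy, so Lemma \ref{lem:direction} and Theorem \ref{thm:general} give $\E\int_D(u(q_n^*)-u(q))\,dx\to0$. The weak formulations yield
\[
\E\int_Dq_n^*|u(q_n^*)'-u(q)'|^2dx=\E\int_D(u(q_n^*)-u(q))\,dx+\E\int_D(q_n^*-q)|u(q)'|^2dx\to0 .
\]
The outputs then converge strongly along this subsequence, which we have just excluded.
\end{proof}

\section{Conclusion}
We have shown that the finite noise estimates approach the set of minimizers of \eqref{eq:P} for all data with compactly supported law, although they may oscillate between different minimizers. Nondegenerate noise rules out such oscillation in the outputs. If in addition $\beta>0$, or the mean of the data is generic, the estimates converge strongly at the rate $\delta_n^{1/p}$ in $L^p(\Omega;H)$, and this exponent is optimal. Our results concern global minimizers, up to the tolerance $\beta_n$, and the constant in Theorem \ref{thm:main} is obtained by compactness. We do not know whether the rate in Theorem \ref{thm:output} is optimal.

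\end{document}
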